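# Nested Variational Rejection Sampling: Matching the Mean-Field Optimum from One of Its Draws in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An accept-reject step can tighten a variational bound, but repairing a poor proposal in this way may take exponential time. We show that nested accept-reject steps can be far more efficient. Consider any model with $n$ binary latent variables whose joint density can be evaluated pointwise. Given a single draw from an unknown mean-field distribution, such as the globally optimal one, our sampler attains that distribution's evidence lower bound (ELBO) to within $\varepsilon$ nats, on average over the draw. Its expected running time is $\exp(\sqrt n\,\mathrm{polylog}(n/\varepsilon))$. Nothing is assumed about the posterior or the size of the variational gap. The guarantee also holds for distributions that factorize over $\sqrt n$ known blocks of $\sqrt n$ bits, and for this class the exponent is optimal up to logarithmic factors. One draw from a sigmoid belief network of constant depth and bounded spectral norms gives its ELBO up to $o(n)$ in subexponential time. Without the draw, exponential time is necessary.

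## 1 INTRODUCTION

Variational inference approximates a posterior by maximizing a lower bound on the marginal log-likelihood over a family of distributions. For discrete latent variables this problem is nonconcave and hard in general, even when the family is fully factorized. The bound that an algorithm reaches can be far below the best bound in the family.

Variational rejection sampling (VRS; Grover et al., 2018) improves an approximation by filtering its samples through an accept-reject test that consults the model. This raises the question of how much accuracy a given amount of computation can buy. One test has a clear limit. If it uses $K$ proposals per output on average, its output is within $\log K$ nats of the proposal in KL divergence. When the proposal is wrong about a constant fraction of $n$ variables, the cost of correcting it can be exponential in $n$. Grover et al. suggested intermediate resampling checkpoints as a way forward for models that factorize.

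We show that checkpoints help even when the model has no structure at all. Our method, *nested VRS*, starts from one latent configuration, the *seed*, and resamples it block by block. At each checkpoint it builds a proposal from a cascade of sigmoid accept-reject tests. These tests are scored by cheaper runs of the same algorithm.

Suppose that the seed is drawn from a mean-field distribution $\rho$. The algorithm has no other access to $\rho$. We prove that it produces a sampler, together with a valid stochastic lower bound on the log-likelihood, whose expected value is at least $\mathrm{ELBO}(\rho)-\varepsilon$. The expected time is $\exp(\tilde O(\sqrt n))$, for every model and every such $\rho$. Thus one typical point of the mean-field optimum suffices to do as well as that optimum, even if both the variational gap and the entropy to be recovered are of order $n$. We know of no earlier subexponential guarantee of this kind for unrestricted models, even with error $o(n)$.

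We also obtain error $o(n)$ for layered recognition networks of constant depth and bounded spectral norms, and we prove lower bounds. In particular, under the randomized Gap Exponential Time Hypothesis (Gap-ETH), ordinary VRS with a factorized proposal needs exponential time even when it is given the seed.

These results concern computational complexity. They do not say how to find the seed, the sampler they produce need not be a product distribution, and their constants are not practical.

## 2 BACKGROUND

Fix an observation $\mathbf x$ and model parameters $\theta$. For $z\in\{0,1\}^n$, write
$$\gamma(z)=p_\theta(\mathbf x,z),\qquad Z=\sum_z\gamma(z)>0,\qquad p=\gamma/Z .$$
The function $\gamma\ge0$ is arbitrary and is accessed only through evaluations. For a distribution $\rho$ with entropy $H(\rho)$,
$$\mathrm{ELBO}(\rho)=\mathbb E_\rho[\log\gamma]+H(\rho)=\log Z-\mathtt{KL}(\rho\Vert p).$$

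We partition the coordinates into $J$ blocks $z_1,\dots,z_J$ of at most $b$ bits, where $J,b\le n$. The symbols $z_{<j}$, $z_{>j}$ and $z_{-j}$ denote the earlier, later and other blocks. Logarithms are natural and $\mathrm{dist}$ is Hamming distance. Evaluations, arithmetic operations and uniform random draws have unit cost. The notation $\tilde O$ hides powers of logarithms of $n$ and of the inverse error parameters.

**Weighted samples.** A random pair $(z,W)$ with $W\ge0$ is *valid on* a set $\mathcal S$ if
$$\mathbb E[W\mathbf 1\{z=\zeta\}]\le\gamma(\zeta)\mathbf 1\{\zeta\in\mathcal S\}\quad\text{for all }\zeta .$$
We omit $\mathcal S$ when it is the whole space. If $z$ has law $r$, validity gives $\mathbb E[W\mid z]\le\gamma(z)/r(z)$. Hence, by Jensen's inequality,
$$\mathbb E[W]\le Z,\qquad \mathbb E[\log W]\le\mathrm{ELBO}(r)\le\log Z. \tag{1}$$
This is a one-sided version of proper weighting (Naesseth et al., 2015; Domke and Sheldon, 2019).

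To *pool* pairs $(z^i,W^i)$ with coefficients $c_i\ge0$, return the weight $W=\sum_i c_iW^i$ and choose $z=z^i$ with probability $c_iW^i/W$. The choice is arbitrary if $W=0$. Then
$$\mathbb E[W\mathbf 1\{z=\zeta\}]=\sum_i\mathbb E[c_iW^i\mathbf 1\{z^i=\zeta\}].\tag{2}$$

**Variational rejection sampling.** VRS draws $z$ from a proposal $q$ and accepts it with probability $\sigma(\log\gamma(z)-\log q(z)+T)$, where $\sigma$ is the sigmoid function. Grover et al. (2018), building on Gummadi (2014), proved that the resulting bound tightens as $T$ decreases. Jankowiak and Phan (2023) bounded its gap under a moment condition on the importance weights. Xu et al. (2026) treat implicit proposals using a learned discriminator. For a fixed proposal, the cost of importance sampling and evidence estimation depends on how well the proposal covers the posterior (Chatterjee and Diaconis, 2018; Block and Shetty, 2026).

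### 2.1 Guarantees for approximate inference

Global guarantees for mean-field inference are known for well-conditioned log-concave targets (Jiang et al., 2023) and for ferromagnetic Ising models (Koehler, 2019). Jain et al. (2019) obtain error $o(n)$ in subexponential time for Ising models whose interaction matrix has squared Frobenius norm $o(n)$. They also show that this condition is tight under Gap-ETH. These results need no seed but restrict the model. Ours need a seed and leave the model unrestricted.

**Starting from samples.** Koehler et al. (2024) show that Markov chains initialized from data can sample mixtures of rapidly mixing components. Bidirectional Monte Carlo uses one exact posterior draw to obtain a stochastic upper bound on $\log Z$ (Grosse et al., 2015). Murray and Salakhutdinov (2008) obtain a stochastic lower bound from one chosen state. The tightness of these two bounds depends on the Markov chains used.

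**Checkpoints.** Backtracking samplers run in polynomial time when approximate masses of partial configurations are supplied (Sinclair and Jerrum, 1989; Golowich et al., 2026). We have no such oracle.

**Techniques.** Our construction borrows the reweighting of accepted particles from rejection control (Liu et al., 1998), and recursive weighting from nested sequential Monte Carlo (Naesseth et al., 2015). It implements multiplicative weights by rejection, as in boosting by filtering (Freund, 1995). The analysis follows a tagged particle, as in conditional particle filters (Andrieu et al., 2010). It also uses the fact that prediction cannot improve substantially at every scale of computation, an idea familiar from computational depth (Antunes et al., 2006; Hirahara, 2021).

## 3 THE NESTED VRS FRAMEWORK

Summing over the blocks recursively computes $Z$ with $2^b$ branches per block. Importance sampling could use far fewer branches, but it needs a proposal adapted to the recursive estimate for the remaining blocks. Searching for that proposal would bring back the factor $2^b$ in every block.

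We avoid this by defining estimators at *levels* $t=1,\dots,k$. The proposal at level $t$ is trained only on estimates from lower levels. Every recursive call either advances one block or descends one level, so the cost is exponential in $J+k$ instead of $Jb$. The main task is to show that $k=\tilde O(b)$ levels suffice.

### 3.1 Rejection cascades

A *cascade* is specified by:

- a positive base distribution $\nu$ on a finite set $U$;
- randomized routines $G_t(u)$, for $u\in U$, that return weighted samples;
- sample counts $N_t\ge1$;
- an exponent $s\in\{0,1\}$, which equals $1$ until Section 4.

A *particle* is a pair $(u,\omega)$ with $\omega>0$. Its *level-$t$ score* is $\omega^sg$, where $g$ is the weight returned by a call to $G_t(u)$. All calls use fresh randomness. Let $\lambda_t=1+1/(N_t+1)$.

> **Algorithm 1: Rejection cascade**
>
> $\mathrm{Particle}(1)$: draw $u\sim\nu$ and return $(u,1/\nu(u))$.
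>
> $\mathrm{Particle}(t+1)$: repeat the following round until it accepts.
> 1. Draw $(u_i,\omega_i)$ from $\mathrm{Particle}(t)$ for $i=0,\dots,N_t$, and compute their level-$t$ scores $X_i$.
> 2. Set $\pi=X_0/\sum_{i=0}^{N_t}X_i$, with $0/0$ read as $1/(N_t+1)$.
> 3. With probability $(1+\pi)/2$, accept and return $\big(u_0,\ \lambda_t\omega_0/(1+\pi)\big)$.
>
> $\mathrm{Output}(t)$: draw $N_t$ particles $(u_i,\omega_i)$ from $\mathrm{Particle}(t)$, call each $G_t(u_i)$, and pool the results with coefficients $\omega_i^s/N_t$.

For positive scores, the acceptance probability is $\frac12+\frac12\sigma(\log X_0+T)$ with $T=-\log\sum_{i\ge1}X_i$. This is the VRS test with a floor and a random threshold. By symmetry, the acceptance rate is exactly $\lambda_t/2$, so no normalizing constant has to be estimated.

### 3.2 Checkpoints

Let $y^{j\leftarrow u}$ denote $y$ with block $j$ replaced by $u$, and fix $\eta\in(0,1)$.

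> **Algorithm 2: $\mathrm{Nested}(t,j,y)$**
>
> 1. If $j=J+1$, return $(y,\gamma(y))$.
> 2. Call $\mathrm{Output}(t)$ for the cascade in which $\nu$ is uniform on the values of block $j$, $s=1$, and $G_\tau(u)=\mathrm{Nested}(\tau,j+1,y^{j\leftarrow u})$ for $\tau\le t$.
> 3. Call $\mathrm{Nested}(t,j+1,y)$, which keeps the current value of block $j$.
> 4. Pool the two results with coefficients $1-\eta$ and $\eta$.

For an accuracy $\varepsilon\in(0,1]$, set
$$\eta=\frac{\varepsilon}{6J},\quad L=\log\frac{e\,2^b}{\eta},\quad R=\lceil4L\rceil,\quad K=\Big\lceil\frac{6JR}{\varepsilon}\Big\rceil,\quad m=\Big\lceil\log_2\frac{3JL}{\varepsilon}\Big\rceil. \tag{3}$$
There are $k=mR$ levels, divided into $m$ consecutive *epochs* of $R$ levels. In epoch $i$ we use $N_t+1=K^{2i-1}$.

Given a seed $y$, nested VRS picks epoch $i$ with probability proportional to $2^i$, picks a level $t$ uniformly in that epoch, and returns $(z,W)=\mathrm{Nested}(t,1,y)$. Let $r_y$ be the law of $z$.

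### 3.3 Tightness of the bound

**Theorem 1.** *For every $\gamma$, every partition into $J$ blocks of at most $b$ bits, and every $\varepsilon\in(0,1]$, nested VRS has the following properties.*

- *For every seed, its output is valid and its expected running time is at most $\exp\!\big(O((J+b)\log^4(2n/\varepsilon))\big)$.*
- *For every distribution $\rho$, if the seed is $y\sim\rho$, then*
$$\mathbb E[\log W]\ \ge\ \mathbb E[\log\gamma(y)]+\sum_{j=1}^JH(y_j\mid y_{-j})-\varepsilon .$$

The proof rests on three observations. First, if a proposal misses a value that would have dominated the estimate, the next test nearly doubles that value's probability. This can happen only about $b$ times for each value. Second, the fallback in line 3 limits the damage of a miss to $L$ nats. Third, a value that is still proposed too rarely has an oversized importance weight. The surplus from these weights in one epoch pays for the misses in the next.

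The entropy sum is the one underlying block pseudolikelihood (Besag, 1975). It equals $H(\rho)$ when the blocks are independent, so Theorem 1 and Eq. (1) give our main consequence.

**Corollary 1.** *If the blocks are independent under $\rho$, then*
$$\mathbb E_{y\sim\rho}[\mathrm{ELBO}(r_y)]\ \ge\ \mathbb E[\log W]\ \ge\ \mathrm{ELBO}(\rho)-\varepsilon .$$
*With $J,b\le\lceil\sqrt n\rceil$, this holds for every fully factorized $\rho$ in expected time $\exp(\tilde O(\sqrt n))$.*

For example, let $\gamma$ be the indicator of a set $A$ that contains an unknown subcube of dimension $D$. From one random point of that subcube, nested VRS samples a distribution supported in $A$ whose entropy is at least $D\log2-\varepsilon$ on average. The rest of $A$ may be chosen to mislead any local search.

For the fully factorized optimum, the guarantee can be made to hold for almost every seed.

**Corollary 2.** *Let $\rho^*$ maximize the ELBO among fully factorized distributions, and let $\varepsilon,\delta\in(0,1)$. There is an algorithm with expected time $\exp(\tilde O(\sqrt n))$ that maps a seed to a number $V$ as follows. For every seed, $V\le\log Z$ with probability at least $1-\delta$. If the seed is a draw from $\rho^*$ with up to $\sqrt n$ bits altered adversarially, then with probability at least $1-\delta$,*
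$$\mathrm{ELBO}(\rho^*)-\varepsilon\le V\le\log Z .$$

## 4 DEPENDENT RECOGNITION MODELS

In a layered recognition network, later variables carry information about earlier ones. The entropy sum in Theorem 1 can then be well below $H(\rho)$. We recover the difference by allowing each checkpoint to adjust the later blocks.

Call $\rho$ *$d$-stable* for the ordered partition if, for each $j$, a draw $y\sim\rho$ can be coupled with a string $c_j$ such that
$$c_j\text{ is independent of }y_j\text{ given }y_{<j},\qquad\mathbb E[\mathrm{dist}(c_j,y_{>j})]\le d .$$
This is an average-case relative of coupling independence (Chen and Zhang, 2023). It constrains only $\rho$, and the posterior remains arbitrary.

For a string $c$, let $\nu_c$ choose a feasible distance uniformly and then a uniform string at that distance from $c$. It satisfies
$$\log(1/\nu_c(c'))\le(\mathrm{dist}(c,c')+1)\log(n+1).\tag{4}$$
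Replace the cascade in line 2 of Algorithm 2 by the outer one of these three cascades:

| Cascade | Base distribution | $s$ | Routine at level $\tau$ |
|---|---|---|---|
| Outer | $c\sim\nu_{y_{>j}}$ | 0 | $\mathrm{Output}(\tau)$ of Middle$(c)$ |
| Middle$(c)$ | $u$ uniform on block $j$ | 1 | $\mathrm{Output}(\tau)$ of Inner$(c,u)$ |
| Inner$(c,u)$ | $c'\sim\nu_c$ | 0 | $\mathrm{Nested}(\tau,j+1,(y_{<j},u,c'))$ |

In this variant we use $k\ge2$ levels, set $N_t=k$ and $\eta=1/2$, and choose the starting level uniformly.

**Theorem 2.** *For every $\gamma$ and every seed, this variant returns a valid weighted sample in expected time $\mathrm{poly}(n)\exp(O((J+k)\log k))$. If the seed is drawn from a $d$-stable distribution $\rho$, then*
$$\mathbb E[\log W]\ge\mathrm{ELBO}(\rho)-J\log(2k^3)-\frac{4J(b+1)}{k}\Big(3+b+2(d+1)\log(n+1)\Big).$$

The recognition models of Grover et al. (2018) are sigmoid belief networks. Given $\mathbf x$, their first layer is fully factorized. Each later layer has conditionally independent units whose logits are affine in the preceding layer.

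**Corollary 3.** *Fix constants $D$ and $B$. Let $\rho$ be a sigmoid belief network with $n$ units in $D$ known layers, whose unknown weight matrices have spectral norm at most $B$. For every $\gamma$, one draw from $\rho$ yields a valid weighted sample with*
$$\mathbb E[\log W]\ge\mathrm{ELBO}(\rho)-O(n/\log n)$$
*in expected time $\exp(\tilde O(n^a))$, where $a=1/(1+2^{1-D})<1$.*

For two and three layers, the exponents are $a=2/3$ and $a=4/5$.

## 5 LOWER BOUNDS

The seed cannot be dropped. If $\gamma$ is the indicator of one unknown point, the posterior is itself fully factorized. Any sampler with a finite ELBO must find that point, which takes $\Omega(2^n)$ evaluations.

### 5.1 Dependence on the block size

**Theorem 3.** *Let $b\ge6$ be even and $n=Jb$. Consider an algorithm that receives a seed $y$, makes at most $2^{b/2}/32$ evaluations in expectation on every input, and outputs a point with law $r_y$. There is a model whose posterior $p$ has independent blocks and for which*
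$$\mathbb E_{y\sim p}[\mathtt{KL}(r_y\Vert p)]\ge(n/4-1)\log2 .$$

On these models, Corollary 1 gives divergence at most $\varepsilon$. For constant $\varepsilon$, the complexity of competing with block-factorized distributions is therefore $\exp(\tilde\Theta(b))$ whenever $J\le b$. This includes $J=b=\sqrt n$.

### 5.2 A single accept-reject step

We use the following hypothesis.

**(H)** There are $c,\xi>0$ such that no randomized $O(e^{cn})$-time algorithm finds, with probability at least $1/2$ in every $n$-vertex graph, an independent set within $\xi n$ of the maximum size.

It follows from randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) by the textbook reduction from 3-SAT with linearly many clauses. The *hard-core model* with fugacity $\varphi$ has $\gamma(z)=\varphi^{|z|}$ on the independent sets of a graph and $\gamma(z)=0$ elsewhere.

**Theorem 4.** *Assume (H). There are $\varphi,\beta>0$ for which no randomized $O(e^{\beta n})$-time algorithm solves the following problem with probability at least $1/2$ on every graph. The input is the graph and one draw from an optimal fully factorized distribution $\rho^*$ for its hard-core model. The output is a fully factorized proposal $q$ for which some acceptance function, with acceptance rate at least $e^{-\beta n}$, gives a distribution $r$ with $\mathrm{ELBO}(r)\ge\mathrm{ELBO}(\rho^*)-\beta n$.*

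Under (H), ordinary VRS with a factorized proposal therefore loses $\Omega(n)$ nats on some explicit pairwise models, unless it spends exponential time. Nested VRS loses at most $\varepsilon$ in expectation from the same input.

## 6 CONCLUSION

For an arbitrary model on $n$ bits, nested rejection sampling turns one draw from a mean-field distribution into a bound that is, on average, within $\varepsilon$ of that distribution's ELBO or better. It takes expected time $\exp(\tilde O(\sqrt n))$, regardless of the variational gap.

The exponent is optimal up to logarithmic factors for $\sqrt n$ independent blocks of $\sqrt n$ bits. For fully factorized distributions we have no superpolynomial lower bound on general seeded algorithms, and whether polynomial time is possible remains open. We also do not know whether the error for layered networks can be made constant in subexponential time.

# Appendix

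## A Proofs of theoretical results

### A.1 Theorem 1

We need three lemmas about a single cascade.

For each $u\in U$, define a *tagged particle* that takes every test but is never rejected. Start with $\Omega_1=1/\nu(u)$. At level $t$, let $g_t$ be the weight from a fresh call to $G_t(u)$. Let $S_t$ be the sum of the scores of $N_t$ fresh level-$t$ particles. Set
$$\pi_t=\frac{\Omega_t^sg_t}{\Omega_t^sg_t+S_t},\qquad\Omega_{t+1}=\frac{\lambda_t\Omega_t}{1+\pi_t},\tag{5}$$
with the same convention for $0/0$ as in Algorithm 1.

Write $\mathbb E_u$ and $\mathbb P_u$ for expectation and probability under this process. Given $u$, the variables $\Omega_t$, $g_t$ and $S_t$ are independent. The weight of $\mathrm{Output}(t)$ has the law of $S_t/N_t$.

**Lemma 1.** *If $(u_0,\omega_0)$ is returned by $\mathrm{Particle}(t)$, then for every $f\ge0$,*
$$\mathbb E[f(u_0,\omega_0)]=\sum_u\mathbb E_u\big[f(u,\Omega_t)/\Omega_t\big].$$
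*Moreover,*
$$\mathbb E[\omega_0\mathbf 1\{u_0=u\}]=1,\qquad\sum_u\mathbb E_u\Big[\frac1{\Omega_t}\Big]=1,\qquad\sum_u\mathbb E_u\Big[\frac{\pi_t}{\Omega_t}\Big]=\frac1{N_t+1}.\tag{6}$$

*Proof.* The first formula is immediate for $t=1$. Suppose it holds at level $t$. In one round of $\mathrm{Particle}(t+1)$, the law of $\pi$ given $(u_0,\omega_0)$ is the law of $\pi_t$ given $(u,\Omega_t)$. Hence, for every $F\ge0$,
$$\mathbb E[F(u_0,\omega_0,\pi)]=\sum_u\mathbb E_u[F(u,\Omega_t,\pi_t)/\Omega_t].\tag{7}$$
The scores in a round are exchangeable, so $\mathbb E[\pi]=1/(N_t+1)$ and the round accepts with probability $\lambda_t/2$. The expectation of $f$ at the accepted particle is therefore
$$\mathbb E\Big[\frac{1+\pi}{\lambda_t}\,f\Big(u_0,\frac{\lambda_t\omega_0}{1+\pi}\Big)\Big]=\sum_u\mathbb E_u\Big[\frac{f(u,\Omega_{t+1})}{\Omega_{t+1}}\Big].$$
This completes the induction. For (6), take $f=\omega_0\mathbf 1\{u_0=u\}$, then $f=1$, and then $F=\pi$ in (7). ∎

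**Lemma 2.** *Let $N=\max_tN_t$ and $\Lambda=4(N+1)$. If every $G_t(u)$ makes at most $C\Lambda^t$ evaluations in expectation, then $\mathrm{Output}(t)$ makes at most $2NC\Lambda^t$.*

*Proof.* Let $e_t$ be the expected number of evaluations needed to draw and score a level-$t$ particle. The rejection loop has independent, identically distributed rounds, and it runs at most two of them on average. Wald's identity gives
$$e_1\le C\Lambda,\qquad e_{t+1}\le2(N+1)e_t+C\Lambda^{t+1}.$$
By induction, $e_t\le2C\Lambda^t$. The output uses $N_t$ scored particles. ∎

The next lemma shows that one checkpoint recovers the entropy of its block. It assumes no relation between the routines at different levels.

**Lemma 3.** *Consider a cascade with $s=1$, uniform $\nu$, $|U|\le2^b$ and the parameters (3). Let $\mu$ be any distribution on $U$. Suppose the weights returned by $G_t(u)$ are bounded, and are bounded away from zero when $\mu(u)>0$. Draw $u\sim\mu$, run its tagged particle, and put*
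$$W_t=(1-\eta)S_t/N_t+\eta g_t .$$
*If $t$ is chosen independently as in nested VRS, then $\mathbb E[\log(W_t/g_t)]\ge H(\mu)-\varepsilon/J$.*

*Proof.* Define
$$v_t=\mu(u)\Omega_t,\qquad\Phi_t(M)=\mathbb E[\log(1+v_t/M)]\ge0\quad(M>0).$$
The last identity in (6), with the sum restricted to the support of $\mu$, gives
$$\mathbb E[\pi_t/v_t]\le1/(N_t+1).\tag{8}$$

*Step 1: the fallback bounds the loss.* We have $\sum_t1/(N_t+1)\le2R/K\le1$. Thus $\Omega_t\le e\,2^b$ and $\eta\ge e^{-L}\Omega_t$. It follows that
$$W_t\ \ge\ (1-\eta)\,\frac{S_t+e^{-L}\Omega_tg_t}{N_t+1}\ =\ (1-\eta)\,\frac{\Omega_tg_t}{(N_t+1)\pi_t}\,\big(1-\pi_t+\pi_te^{-L}\big).$$
By convexity, the last factor is at least $e^{-L\pi_t}$. Substituting $\Omega_t=v_t/\mu(u)$, we obtain for each fixed $t$
$$\mathbb E\log\frac{W_t}{g_t}\ \ge\ H(\mu)+\log(1-\eta)+\mathbb E\log\frac{v_t}{(N_t+1)\pi_t}-L\,\mathbb E[\pi_t].\tag{9}$$

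*Step 2: a large potential gives a surplus.* By (8) and $\pi_t\le1$,
$$\mathbb E\Big[\frac{(N_t+1)\pi_t}{v_t}\Big(1+\frac{v_t}M\Big)\Big]\le1+\frac{N_t+1}M .$$
Jensen's inequality gives
$$\mathbb E\log\frac{v_t}{(N_t+1)\pi_t}\ \ge\ \Phi_t(M)-\frac{N_t+1}M.\tag{10}$$

*Step 3: a loss lowers the potential.* For $\pi\in[0,1]$ we have $1/(1+\pi)\le1-\pi/2$. Hence (5) implies
$$1+\frac{v_{t+1}}M\le\lambda_t\Big(1+\frac{v_t}M\Big)\Big(1-\frac{\pi_t}2\cdot\frac{v_t}{v_t+M}\Big).$$
Taking logarithms and expectations,
$$\Phi_{t+1}(M)\le\Phi_t(M)+\frac1{N_t+1}-\frac12\,\mathbb E\Big[\frac{\pi_tv_t}{v_t+M}\Big].\tag{11}$$
Also, $\pi_t\le\pi_tv_t/(v_t+M)+M\pi_t/v_t$. Together with (8) and (11), this yields
$$\mathbb E[\pi_t]\le2\big(\Phi_t(M)-\Phi_{t+1}(M)\big)+\frac{M+2}{N_t+1}.\tag{12}$$

*Step 4: each epoch pays for the next.* Let $\Psi_i=\Phi_{iR+1}(K^{2i})$ for $0\le i\le m$. Note that $\Psi_0\le\log(1+2^b)\le L$.

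Consider epoch $i$, where $N_t+1=K^{2i-1}$. By (11), a potential increases by at most $1/K$ per level. So (10) with $M=K^{2i}$ gives, at every level of this epoch,
$$\mathbb E\log\frac{v_t}{(N_t+1)\pi_t}\ge\Psi_i-\frac{R+1}K .$$
Summing (12) over the epoch with $M=K^{2i-2}$ gives
$$\frac LR\sum_{t\text{ in epoch }i}\mathbb E[\pi_t]\le\frac{2L}R\Psi_{i-1}+\frac{3L}K\le\frac12\Psi_{i-1}+\frac{3L}K .$$
We have $1+3L\le R$ and $\log(1-\eta)\ge-2\eta$. The average of (9) over epoch $i$ is therefore at least
$$H(\mu)-2\eta-\frac{2R}K+\Psi_i-\frac12\Psi_{i-1}.$$

Epoch $i$ has probability $2^i/(2^{m+1}-2)$, and
$$\sum_{i=1}^m2^i\Big(\Psi_i-\frac12\Psi_{i-1}\Big)=2^m\Psi_m-\Psi_0\ge-L .$$
The total loss is thus at most $2\eta+2R/K+L/2^m$. By (3), each of these terms is at most $\varepsilon/(3J)$. ∎

*Proof of Theorem 1.*

**Validity.** We show by downward induction on $j$ that $\mathrm{Nested}(t,j,y)$ is valid on $\{z:z_{<j}=y_{<j}\}$. This is clear for $j=J+1$. At checkpoint $j$, the routines $G_t(u)$ are valid on the disjoint sets $\{z:z_{<j}=y_{<j},\,z_j=u\}$. By (2) and the first identity in (6), $\mathrm{Output}(t)$ is valid on their union. The fallback is valid there too, and the two pooling coefficients sum to one.

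**Cost.** By Lemma 2 and downward induction, $\mathrm{Nested}(t,j,y)$ makes at most $(2N+1)^{J+1-j}\Lambda^t\le\Lambda^{J+k}$ evaluations in expectation. The recursion has depth $O(J+k)$ and every particle drawn is scored. The total time is therefore within a factor $\mathrm{poly}(n,k)$ of the number of evaluations. With $\ell=\log(2n/\varepsilon)$, the parameters (3) satisfy $\log\Lambda=O(\ell^2)$ and $k=O(\ell(b+\ell))$. The stated bound follows.

**Tightness.** We may assume that $\gamma>0$ on the support of $\rho$, since otherwise the right-hand side is $-\infty$. Let $W_{t,j}(y)$ be the weight returned by $\mathrm{Nested}(t,j,y)$. These weights are bounded, and the fallback ensures $W_{t,j}(y)\ge\eta^J\gamma(y)$.

Fix $j$ and condition on $y_{-j}$. The cascade in line 2 does not depend on $y_j$, and line 3 is an independent call to $G_t(y_j)$. Lemma 3 therefore applies with $\mu=\rho(\cdot\mid y_{-j})$. Averaging over $y_{-j}$,
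$$\mathbb E[\log W_{t,j}(y)]-\mathbb E[\log W_{t,j+1}(y)]\ge H(y_j\mid y_{-j})-\varepsilon/J .$$
The pair $(t,y)$ has the same distribution in all $J$ of these inequalities, so their sum telescopes. Since $W_{t,J+1}(y)=\gamma(y)$, the theorem follows. ∎

### A.2 Corollary 2

*Proof.* Use nested VRS with accuracy $\varepsilon'=\varepsilon/3$ and $J,b\le\lceil\sqrt n\rceil$. Let $A(y)$ be the average of $\log W$ over $M\ge2/\varepsilon'$ independent runs from $y$. The product of these $M$ weights has mean at most $Z^M$. Markov's inequality gives, for every $y$ and $x\ge0$,
$$\mathbb P(A(y)>\log Z+x)\le e^{-Mx},\qquad\text{so}\qquad\mathbb E[(A(y)-\log Z)_+]\le1/M.\tag{13}$$

A point mass at the posterior mode is fully factorized, so $\mathtt{KL}(\rho^*\Vert p)\le n\log2$. Put $a=\mathrm{ELBO}(\rho^*)-2\varepsilon'$, so that $0\le\log Z-a\le n+2$. For $y\sim\rho^*$, Corollary 1 and (13) give
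$$\varepsilon'\le\mathbb E[A(y)-a]\le(n+2)\,\mathbb P(A(y)\ge a)+\varepsilon'/2 .$$
Thus $\mathbb P(A(y)\ge a)\ge2\beta$, where $\beta=\varepsilon'/(4(n+2))$. Consequently, the set
$$\mathcal G=\{y:\mathbb P(A(y)\ge a\mid y)\ge\beta\}$$
has $\rho^*(\mathcal G)\ge\beta$.

McDiarmid's (1989) inequality states that a function of $n$ independent bits that is 1-Lipschitz in Hamming distance deviates from its mean by $x$, in a given direction, with probability at most $e^{-2x^2/n}$. Apply it in both directions to $\mathrm{dist}(y,\mathcal G)$. With probability at least $1-\delta/3$, the altered seed is then within distance
$$d=\sqrt{n/2}\,\Big(\sqrt{\log(1/\beta)}+\sqrt{\log(3/\delta)}\Big)+\sqrt n$$
of $\mathcal G$.

For every $y'$ within distance $d$ of the seed, compute $I=\lceil\beta^{-1}\log(3/\delta)\rceil$ independent copies of $A(y')$. There are at most $Q=(n+1)^dI$ copies in total. Take $M=\lceil(2+\log(3Q/\delta))/\varepsilon'\rceil$, and let $V$ be the largest copy minus $\varepsilon'$.

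By (13) and a union bound, $V\le\log Z$ except with probability $\delta/3$, for every seed. If the searched ball meets $\mathcal G$, then $V\ge a-\varepsilon'=\mathrm{ELBO}(\rho^*)-\varepsilon$ except with probability $\delta/3$. The number of runs is at most $QM=\exp(\tilde O(\sqrt n))$. ∎

### A.3 Theorem 2 and Corollary 3

**Lemma 4.** *In any cascade with $N_1=\dots=N_k=k$, every $u\in U$ satisfies*
$$\sum_{t=1}^k\mathbb P_u(S_t<\Omega_t^sg_t)\le4\big(1+\log(1/\nu(u))\big).$$

*Proof.* By (6), $\mathbb E_u[1/\Omega_{k+1}]\le1$, so $\mathbb E_u[\log\Omega_{k+1}]\ge0$. We also have $\sum_t\log\lambda_t\le1$ and $\log(1+\pi_t)\ge\pi_t/2$. Hence (5) gives
$$0\le\log(1/\nu(u))+1-\tfrac12\sum_t\mathbb E_u[\pi_t].$$
The event $S_t<\Omega_t^sg_t$ implies $\pi_t>1/2$, so its probability is at most $2\mathbb E_u[\pi_t]$. ∎

*Proof of Theorem 2.* A cascade with $s=0$ averages its routines, so it preserves validity on a common set. The middle cascade sums over disjoint sets as before. Validity follows by the same induction as in Theorem 1. Three applications of Lemma 2 per checkpoint bound the expected number of evaluations by $(8k^3+1)^J(4k+4)^k$.

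For tightness, assume again that $\gamma>0$ on the support of $\rho$. Fix $j$ and draw $(y,c)$ from the coupling in the definition of stability. Given $(y,c,t)$, generate the following variables independently:

- $Y_1,Y_2,Y_3$, the weights of $\mathrm{Output}(t)$ for Outer, Middle$(c)$ and Inner$(c,y_j)$;
- $Y_4$, the weight of $\mathrm{Nested}(t,j+1,y)$;
- $\Omega$, the level-$t$ weight of a particle tagged at $y_j$ in Middle$(c)$.

Then $(Y_1+Y_4)/2$ has the law of $W_{t,j}(y)$. Define
$$F=\{kY_1<Y_2\}\cup\{kY_2<\Omega Y_3\}\cup\{kY_3<Y_4\}.$$
Apply Lemma 4 to the three cascades, with tags $c$, $y_j$ and $y_{>j}$ respectively. Using (4) and averaging over $(y,c)$ and the uniform level $t$,
$$\mathbb P(F)\le\frac4k\Big(3+b+2(d+1)\log(n+1)\Big).$$

Outside $F$ we have $Y_1\ge\Omega Y_4/k^3$. Therefore, in all cases,
$$\log\frac{Y_1+Y_4}{2Y_4}\ge\mathbf 1_{F^c}\log\Omega-\log(2k^3).$$

The cascade Middle$(c)$ depends only on $(y_{<j},c)$. The second identity in (6) thus gives $\mathbb E[1/(\Omega\,\rho(y_j\mid y_{<j},c))]\le1$. By Jensen's inequality and conditional independence,
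$$\mathbb E[\log\Omega]\ge H(y_j\mid y_{<j},c)=H(y_j\mid y_{<j}).$$
Since $\log\Omega\le b+1$, we conclude that
$$\mathbb E[\log W_{t,j}(y)]-\mathbb E[\log W_{t,j+1}(y)]\ge H(y_j\mid y_{<j})-(b+1)\mathbb P(F)-\log(2k^3).$$
Sum over $j$ and use the chain rule for entropy. ∎

*Proof of Corollary 3.* Order the units by layer. Cut them into $J=\lceil n^a\rceil$ consecutive blocks of at most $b=\lceil n/J\rceil$ bits. Generate $y$ by comparing each unit's conditional probability with its own independent uniform variable. Generate $y'$ in the same way after redrawing only the uniforms of block $j$, and put $c_j=y'_{>j}$. Given $y_{<j}$, the strings $c_j$ and $y_j$ depend on disjoint sets of uniforms, so they are independent.

Let $n\delta_i$ be the expected number of disagreements between $y$ and $y'$ in layer $i$. A unit outside block $j$ disagrees with conditional probability at most one quarter of the difference between its two logits. For a weight matrix $A$ and a difference vector $\Delta$ with entries in $\{0,\pm1\}$, we have $\Vert A\Delta\Vert_1\le B\sqrt{n\Vert\Delta\Vert_1}$. Jensen's inequality gives
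$$\delta_1\le b/n,\qquad\delta_{i+1}\le b/n+(B/4)\sqrt{\delta_i}.$$
Thus $\rho$ is $d$-stable with $d=O\big(n(b/n)^{2^{1-D}}\big)=O(n^a)$. Also $b=O(n^a)$, because $a\ge1/2$. Apply Theorem 2 with $k=\lceil n^a\log^2n\rceil+1$. ∎

### A.4 Theorem 3

*Proof.* Choose independent, uniformly random functions $f_j:\{0,1\}^{b/2}\to\{0,1\}^{b/2}$. Let $A_j=\{(v,f_j(v)):v\in\{0,1\}^{b/2}\}$, let $A=\prod_jA_j$, and let $\gamma=\mathbf 1_A$. The posterior has independent blocks, and $|A|=2^{n/2}$.

Condition on the seed $y$ and on the algorithm's randomness. Any fixed $z\ne y$ lies in $A$ with probability at most $2^{-b/2}$. To see this, consider a block in which $z$ and $y$ differ. If its first halves agree, then $z\notin A$. Otherwise its second half must match an independent uniform string.

Put $Q=2^{b/2}/32$, and run the algorithm against the oracle $\mathbf 1\{z=y\}$ for at most $4Q$ queries. Its queries and its output, if there is one, form a list of at most $4Q+1$ points that does not depend on $A$. The real run agrees with this run unless the list meets $A\setminus\{y\}$.

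Now average over the seed and the randomness. By Markov's inequality, the real run exceeds $4Q$ queries with probability at most $1/4$. Hence
$$\mathbb E[r_y(A\setminus\{y\})]\le\tfrac14+(4Q+1)2^{-b/2}\le\tfrac12 .$$

If $r_y$ is not supported in $A$, its divergence from $p$ is infinite. Otherwise $H(r_y)\le\log2+r_y(A\setminus\{y\})\log|A|$. In both cases,
$$\mathtt{KL}(r_y\Vert p)\ge\big(1-r_y(A\setminus\{y\})\big)\log|A|-\log2 .$$
The expectation of the right-hand side is at least $(n/4-1)\log2$. Some choice of the functions $f_j$ attains this bound. ∎

### A.5 Theorem 4

*Proof.* Let $h$ be the binary entropy function, and let $\alpha$ be the size of a maximum independent set. Choose $\varphi\le1/8$ with $h(4\varphi)\le c/3$. Then choose $\tau\le1/4$ and $\beta\le\min(\tau^2,c/3)$ small enough that
$$\frac{\beta+h(2\tau)}{\log(1+\varphi)}+\frac{2\beta}{\tau^2}\le\xi .\tag{14}$$

In a product distribution with finite ELBO, the vertices with positive marginals form an independent set. Each contributes at most $\log(1+\varphi)$ to the ELBO. So $\rho^*$ has marginals $\varphi/(1+\varphi)$ on a maximum independent set and zero elsewhere, and $\mathrm{ELBO}(\rho^*)=\alpha\log(1+\varphi)$.

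**Rounding a successful proposal.** Suppose that $q$ solves the problem. Then $r\le e^{\beta n}q$, so $\mathtt{KL}(r\Vert q)\le\beta n$. Moreover, $r$ is supported on independent sets. Because $q$ is a product, the divergences between the marginals of $r$ and $q$ on disjoint groups of vertices sum to at most $\beta n$.

Write $q_i,r_i$ for the probabilities that $z_i=1$, and let $U=\{i:q_i\ge\tau\}$. Pinsker's inequality and Cauchy–Schwarz give $\sum_i|r_i-q_i|\le n\sqrt{\beta/2}$. Therefore $\sum_{i\notin U}r_i\le2\tau n$. By subadditivity and concavity of entropy,
$$\alpha\log(1+\varphi)-\beta n\le\mathrm{ELBO}(r)\le\sum_i\big(h(r_i)+r_i\log\varphi\big)\le|U|\log(1+\varphi)+n\,h(2\tau).$$

For an edge inside $U$, both endpoints equal one with probability zero under $r$ and at least $\tau^2$ under $q$. That pair contributes at least $-\log(1-\tau^2)\ge\tau^2$ to the divergence. A maximal matching in $U$ thus has at most $\beta n/\tau^2$ edges. Removing its endpoints from $U$ leaves an independent set, whose size is at least $\alpha-\xi n$ by (14). This rounding uses only $q$ and takes polynomial time.

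**Removing the seed.** Suppose that the algorithm in the statement exists. By Markov's inequality, a draw from $\rho^*$ has at most $4\varphi n$ ones with probability at least $3/4$. So the algorithm succeeds with probability at least $1/4$ on some string with at most $4\varphi n$ ones.

There are at most $e^{h(4\varphi)n}\le e^{cn/3}$ such strings. Run the algorithm three times on each, stopping every run at its time limit. Round all the outputs and keep the largest independent set. This succeeds with probability at least $1-(3/4)^3>1/2$ in time $e^{2cn/3}\mathrm{poly}(n)$, contradicting (H). ∎
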